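# Convex Clustering Trees in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex clustering with the Euclidean sum-of-norms penalty defines a hierarchy on $n$ points in $\mathbb R^d$. For the $\ell_1$ penalty, this hierarchy can be computed in time $O(nd\log n)$. No comparable algorithm has been available for the Euclidean penalty, whose $\binom n2$ terms couple all coordinates. In this paper, we give a randomized algorithm which computes the entire Euclidean hierarchy, with all fusion values correct up to a factor $1+\varepsilon$, in time $nd\,(\varepsilon^{-1}\log n)^{O(1)}$. It needs no assumption on the dimension, separation or aspect ratio of the data. The algorithm rests on two structural results. First, sorting a random projection of the data leaves a cluster contiguous up to a factor $O(\log^{3/2}n)$ in length, with constant probability. Second, random subsampling preserves fusion values up to a factor $1+\varepsilon$, uniformly over all clusters that retain at least a constant multiple of $\varepsilon^{-2}\log n$ points. We also give a deterministic algorithm with running time polynomial in $n$, $d$ and $\log(1/\varepsilon)$. Finally, we show that reading off the clusters by thresholding a minimizer can require accuracy $n^{-\Omega(1/\varepsilon)}$.

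## 1 Introduction

Convex clustering, also called sum-of-norms clustering, was introduced by Pelckmans et al. (2005), Lindsten et al. (2011) and Hocking et al. (2011). Given $a_1,\dots,a_n\in\mathbb R^d$ and $\lambda>0$, it considers the unique minimizer $x(\lambda)$ of

$$
\frac12\sum_{i=1}^n\|x_i-a_i\|^2+\lambda\sum_{i<j}\|x_i-x_j\|, \tag{1}
$$

where $\|\cdot\|$ is the Euclidean norm. Two indices belong to the same cluster if $x_i(\lambda)=x_j(\lambda)$. The method needs no initialization and comes with recovery guarantees (Panahi et al., 2017; Jiang et al., 2020; Sun et al., 2021). Moreover, Chiquet et al. (2017) proved that clusters never split as $\lambda$ grows. Hence the clusters form a tree, which is described by the *fusion values*

$$
\tau(i,j):=\inf\{\lambda>0: x_i(\lambda)=x_j(\lambda)\}.
$$

If the norm in the penalty is replaced by the $\ell_1$ norm, the problem separates over the coordinates, and Hocking et al. (2011) compute the whole path in time $O(nd\log n)$. This variant is not rotation invariant. For the Euclidean problem there are two obstacles. The penalty has quadratically many terms, and the clusters are defined by exact equalities which an approximate minimizer does not reveal. To the best of our knowledge, it has been open whether the Euclidean tree can be approximated to arbitrary relative accuracy in subquadratic time. We are not aware of such a result even for a single level of the tree.

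**Contributions.** We solve this problem in nearly linear time. For arbitrary data and $\varepsilon\in(0,1]$, our algorithm returns a tree whose fusion values $\hat\tau$ satisfy, with probability at least $1-1/n$,

$$
\tau(i,j)\le\hat\tau(i,j)\le(1+\varepsilon)\,\tau(i,j)\qquad\text{for all } i,j.
$$

Its running time is $nd\,(\varepsilon^{-1}\log n)^{O(1)}$. In particular, every cluster which persists while $\lambda$ grows by a factor $1+\varepsilon$ is recovered exactly.

The dimension causes no difficulty for the following reason. A ball of radius $r$ containing at least $2r/\lambda$ data points is fused at level $\lambda$. Therefore, the number of points around a cluster grows at most linearly with the radius, as it would for equally spaced points on a line. We deduce that a sorted one-dimensional projection nearly isolates the cluster.

To treat large clusters, we prove a subsampling theorem that is free of the dimension and of the scale. Its main ingredient is an inequality showing that the optimality conditions of (1) bound their own sampling variance. The two results reduce the problem to instances of polylogarithmic size, which we solve by a gap estimate and the ellipsoid method.

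**Related Work.** Solvers for (1) include splitting methods (Chi & Lange, 2015), stochastic incremental methods (Panahi et al., 2017) and semismooth Newton methods (Sun et al., 2021). Weylandt et al. (2020) approximate the path by algorithmic regularization. One pass over the penalty costs $\Theta(n^2d)$ operations in these methods. Their convergence guarantees concern the minimizer, which does not directly give the partition, see Proposition 6. Jiang & Vavasis (2020) give a test that certifies the partition from an approximate primal-dual solution. They show that it eventually succeeds along an interior-point method unless $\lambda$ is a fusion value. In practice, the penalty is often restricted to a nearest-neighbor graph, which defines a different clustering.

We use the characterization of clusters by Chiquet et al. (2017), see also Jiang et al. (2020). Dunlap & Mourrat (2024) extend it to measures and prove stability in the $\infty$-Wasserstein distance. Since empirical measures converge slowly in this distance when $d$ is large, we need a different argument for subsampling.

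Sorting random projections is an established technique. It is used for nearest neighbors by Kleinberg (1997) and for gradients of sums of pairwise distances by Hertrich et al. (2024). Our estimate by a sum of reciprocal distances is of the type used by Dasgupta & Sinha (2013). Charikar et al. (2020) combine geometric sampling rates with density constraints in kernel density estimation.

For comparison, the first step of the classical linkage methods is a closest-pair problem. In high dimensions, Abboud et al. (2019) and Bateni et al. (2024) obtain $c$-approximations of such methods with running times of the form $n^{1+O(1/c)}$ and $n^{1+O(1/c^2)}$.

**Outline of the Paper.** Section 2 recalls how fusion values are determined by subsets of the data. Section 3 contains our results on projections and subsampling. We treat small instances in Section 4 and present the main algorithm in Section 5. Section 6 concludes. All proofs can be found in the appendices.

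## 2 Fusion Values and Cohesion

Let $n\ge2$ and $[n]:=\{1,\dots,n\}$. Repeated data points are allowed. Running times count real arithmetic operations, comparisons, square roots and draws of Gaussian or Bernoulli variables.

By subdifferential calculus, $x$ minimizes (1) if and only if there are vectors $u_{ij}=-u_{ji}$ such that

$$
a_i=x_i+\lambda\sum_{l=1}^n u_{il},\qquad \|u_{ij}\|\le1,\qquad u_{ij}=\frac{x_i-x_j}{\|x_i-x_j\|}\ \text{ whenever } x_i\ne x_j. \tag{2}
$$

We denote by $\Pi_\lambda$ the partition of $[n]$ given by the equal entries of $x(\lambda)$. A *cluster* is a block of $\Pi_\lambda$ for some $\lambda>0$.

For a nonempty set $C\subseteq[n]$ and vectors $b=(b_i)_{i\in C}$ with mean $\bar b_C$, we define the *cohesion*

$$
\kappa_b(C):=\min\Big\{\max_{i,j\in C}\|w_{ij}\|\ :\ w_{ij}=-w_{ji},\quad b_i-\bar b_C=\sum_{j\in C}w_{ij}\ \text{ for all } i\in C\Big\}.
$$

By antisymmetry, the last constraint just says that $b_i-\sum_{j\in C}w_{ij}$ does not depend on $i\in C$. We write $\kappa:=\kappa_a$ and $\operatorname{diam}_b(C):=\max_{i,j\in C}\|b_i-b_j\|$. The following facts are known (Chiquet et al., 2017; Jiang et al., 2020; Dunlap & Mourrat, 2024). We include a short proof in Appendix A.

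**Lemma 1 (Characterization of Clusters).**

(i) *The map $b\mapsto\kappa_b(C)$ is a seminorm, and*
$$
\frac{\operatorname{diam}_b(C)}{2|C|}\le\kappa_b(C)\le\frac{\operatorname{diam}_b(C)}{|C|}.
$$

(ii) *Every $C\in\Pi_\lambda$ satisfies $\kappa(C)\le\lambda$. Conversely, every set $C$ with $\kappa(C)\le\lambda$ is contained in a block of $\Pi_\lambda$.*

It follows that

$$
\tau(i,j)=\min\{\kappa(C): i,j\in C\subseteq[n]\}, \tag{3}
$$

and that $x_i(\lambda)=x_j(\lambda)$ if and only if $\tau(i,j)\le\lambda$. Thus $\tau(i,l)\le\max\{\tau(i,j),\tau(j,l)\}$. The function $\tau$ takes fewer than $n$ positive values, and there are fewer than $2n$ clusters. The smallest cluster $C$ containing $i$ and $j$ has $\kappa(C)=\tau(i,j)$.

For $W\subseteq[n]$, let $\tau_W$ denote the fusion values of the data $(a_i)_{i\in W}$. They are given by (3) with $C\subseteq W$. Hence, for $i,j\in W$,

$$
\tau(i,j)\le\tau_W(i,j),\qquad \frac{\|a_i-a_j\|}{2|W|}\le\tau_W(i,j)\le\frac{\|a_i-a_j\|}2. \tag{4}
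$$

## 3 Clusters under Projection and Subsampling

From now on, we set $L:=\ln(8n^5)$.

**Sorted Projections.** For $g\in\mathbb R^d$, the *$g$-order* arranges $[n]$ by increasing $\langle g,a_i\rangle$, with ties broken by index. Let $I_g(C)$ be the smallest set that contains $C$ and is consecutive in this order.

**Theorem 2 (Projected Clusters are Almost Contiguous).** *Let $C$ be a cluster and $g\sim\mathcal N(0,\mathrm{Id})$. Then, with probability at least $1/2$,*
$$
|I_g(C)|\le 8L^{3/2}\,|C|.
$$

We prove this in Appendix B. The theorem shows that small clusters can be found in short windows of the sorted data. Large clusters will be made small by subsampling.

**Subsampling.** If each point is kept with probability $p$, the natural parameter for the sample is $\lambda/p$. The sum in (2) then incurs an error of order up to $\lambda\sqrt{n/p}$, which can be far larger than the cluster under consideration. However, cohesion only sees the differences of these errors. Their variance is controlled by the next lemma, in which neither $n$ nor $d$ appears on the right-hand side.

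**Lemma 3 (Variance Bound for the Dual Variables).** *Let $x$ and $u$ satisfy (2). If $x_i\neq x_j$, then*
$$
\sum_{l=1}^n\|u_{il}-u_{jl}\|^2\le\frac{2\|a_i-a_j\|}{\lambda}.
$$

This leads to the following theorem. It allows one additional point $h$, which we will use to attach unsampled points to the sample.

**Theorem 4 (Subsampling Preserves Fusion Values).** *Let $\delta\in(0,\frac13]$, $p\in(0,1]$ and $s:=\lceil64L/\delta^2\rceil$. Let $R\subseteq[n]$ contain each index independently with probability $p$. With probability at least $1-\frac1{2n^2}$, both of the following statements hold.*

(i) *For every $h\in[n]$ and every $S\subseteq R\cup\{h\}$ with $|S|\ge s$,*
$$
\max_{i,j\in S}\tau(i,j)\le(1+3\delta)\,p\,\kappa(S).
$$

(ii) *For every cluster $C$ with $p|C|\ge2s$ and every $h\in C$, we have $|R\cap C|\ge s$ and*
$$
p\,\kappa\big((R\cap C)\cup\{h\}\big)\le(1+\delta)\,\kappa(C).
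$$

Appendix C contains the proofs of Lemma 3 and Theorem 4. Part (i) covers exponentially many sets $S$ without a union bound over them. Instead, we show that the minimizer for the full data, restricted to the sample, is the exact minimizer for a perturbed sample.

## 4 Fusion Values to High Accuracy

For the small instances, we use the following result, which is proved in Appendix D.

**Theorem 5 (Gap Estimate and Polynomial-Time Algorithm).** *Let $\eta,\delta\in(0,1]$.*

(i) *If $\|x_i(\lambda)-x_j(\lambda)\|\le\lambda\big(\frac{\eta}{8n}\big)^{n+1}$, then $\tau(i,j)\le(1+\eta)\lambda$.*

(ii) *Numbers $\sigma(i,j)$ with $\tau(i,j)\le\sigma(i,j)\le(1+\delta)\tau(i,j)$ for all $i,j$ can be computed deterministically in time $O(dn^2)+(n\log(2/\delta))^{O(1)}$.*

The tolerance in (i) is very small. It cannot be replaced by $c(\eta)\,\lambda\, n^{-A}$ with an absolute constant $A$, as the following example shows. The construction is given in Appendix E.

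**Proposition 6 (Close Points Need Not Fuse Soon).** *For all integers $q\ge2$ and $n\ge10q$, there are $n$ points in $\mathbb R^n$ and indices $i,j$ such that*
$$
\|x_i(1)-x_j(1)\|\le2n\Big(\frac{10q}{n}\Big)^q\qquad\text{and}\qquad\tau(i,j)\ge1+\frac1{4q}.
$$

Thus, merging the entries of a minimizer that lie within a given tolerance requires a tolerance of $\lambda n^{-\Omega(1/\varepsilon)}$ to achieve a fixed relative error $\varepsilon$. Our algorithm needs high accuracy only on instances of polylogarithmic size.

## 5 Computing the Convex Clustering Tree

Algorithm 1 solves a small instance around each point, for logarithmically many directions and sampling rates. It records the resulting fusion values as edges of a sparse graph.

---

**Algorithm 1: Convex clustering tree**

**Input:** $a_1,\dots,a_n\in\mathbb R^d$ and $\varepsilon\in(0,1]$.

1. Set $\delta=\varepsilon/8$, $s=\lceil64L/\delta^2\rceil$, $k=\lceil64sL^{3/2}\rceil$ and $T=\lceil\log_2(8n^2)\rceil$.
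2. Draw independent $g_1,\dots,g_T\sim\mathcal N(0,\mathrm{Id})$ and compute the corresponding orders.
3. For each $p\in\{1,2^{-1},\dots,2^{-\lfloor\log_2n\rfloor}\}$, draw $R_p\subseteq[n]$ by keeping each index independently with probability $p$.
4. For each $p$, each $t\in[T]$ and each $h\in[n]$:
   - Let $W$ consist of $h$ and of the $k$ preceding and the $k$ following members of $R_p$ in the $g_t$-order, or as many as exist. If $p<1$ and $|W|<s$, skip this window.
   - Apply Theorem 5(ii) to $W$ to obtain $\sigma_j\in[\tau_W(h,j),(1+\delta)\tau_W(h,j)]$ for all $j\in W$.
   - If $p=1$, set $\theta=0$. Otherwise, let $\theta$ be the $s$-th smallest of the $\sigma_j$, counted with multiplicity.
   - For each $j\in W\setminus\{h\}$, add an edge $\{h,j\}$ of weight $(1+3\delta)\,p\max\{\sigma_j,\theta\}$.

**Output:** A minimum spanning tree of the resulting multigraph.

---

The graph is connected, since for $p=1$ it joins consecutive indices of each order. Let $\hat\tau(i,j)$ be the largest weight on the tree path from $i$ to $j$, with $\hat\tau(i,i)=0$. Kruskal's algorithm produces the dendrogram of $\hat\tau$ along with the spanning tree. We can now state our main result, whose proof is in Appendix F.

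**Theorem 7 (Convex Clustering in Nearly Linear Time).** *For any $a_1,\dots,a_n\in\mathbb R^d$ and $\varepsilon\in(0,1]$, Algorithm 1 runs in time*
$$
O\big(nd\,\varepsilon^{-4}\log^7n\big)+n\,(\varepsilon^{-1}\log n)^{O(1)}.
$$
*With probability at least $1-1/n$, its output satisfies*
$$
\tau(i,j)\le\hat\tau(i,j)\le(1+\varepsilon)\,\tau(i,j)\qquad\text{for all } i,j\in[n].
$$

**Remark 8 (Exact Recovery of Persistent Clusters).** Let $\hat\Pi$ be the partition obtained by deleting all tree edges of weight larger than $(1+\varepsilon)\lambda$. On the event of Theorem 7, $\Pi_\lambda$ refines $\hat\Pi$, and $\hat\Pi$ refines $\Pi_{(1+\varepsilon)\lambda}$, simultaneously for all $\lambda$. Hence every common block of $\Pi_\lambda$ and $\Pi_{(1+\varepsilon)\lambda}$ is a block of $\hat\Pi$, whatever its size. If no fusion value lies in $(\lambda,(1+\varepsilon)\lambda]$, then $\hat\Pi=\Pi_\lambda$.

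**Remark 9 (Relation to Closest Pairs).** Theorem 7 does not give an algorithm for closest pairs. If all pairwise distances lie in $[1,2]$, then $\kappa([n])\le2/n$, whereas every two-point set has cohesion at least $1/2$. For large $n$, all points therefore fuse long before any pair would fuse on its own.

## 6 Conclusions

**Discussion.** We showed that the Euclidean convex clustering tree can be approximated to any fixed relative accuracy in time nearly linear in the size of the input. Linear growth around clusters makes one-dimensional projections sufficient for locating them. A variance bound for the dual variables makes logarithmically many points per cluster sufficient for approximating their fusion values.

**Limitations.** Our results concern the uniformly weighted penalty (1). For general weights, clusters may split and the path need not be a tree. The algorithm returns the tree and its fusion values, but not the minimizers $x(\lambda)$. The analysis is in the real-number model. The powers of $\log n$ and $1/\varepsilon$ are large, and we make no claim about practical running times.

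**Outlook.** It remains open whether nearly linear time is compatible with polylogarithmic dependence on $1/\varepsilon$, and whether it can be achieved deterministically. Theorem 4 also suggests studying dimension-free rates for the convex clustering tree of a population measure.

## A Proof of Lemma 1

We begin with an inequality that will be used twice. Let $x,u$ satisfy (2), fix $i,j,l$, and put $\alpha=\|x_i-x_l\|$ and $\beta=\|x_j-x_l\|$. Then $x_i-x_j=\alpha u_{il}-\beta u_{jl}$, $\alpha\|u_{il}\|^2=\alpha$ and $\beta\|u_{jl}\|^2=\beta$. These identities also hold when $\alpha$ or $\beta$ vanishes. Since $\alpha+\beta\ge\|x_i-x_j\|$ and $\|u_{il}-u_{jl}\|^2\le2-2\langle u_{il},u_{jl}\rangle$, we get

$$
\langle x_i-x_j,u_{il}-u_{jl}\rangle=(\alpha+\beta)\big(1-\langle u_{il},u_{jl}\rangle\big)\ge\tfrac12\|x_i-x_j\|\,\|u_{il}-u_{jl}\|^2. \tag{5}
$$

(i) The constraints are linear in $(b,w)$, which gives the seminorm property. The choice $w_{ij}=(b_i-b_j)/|C|$ gives the upper bound. The lower bound follows from $b_i-b_j=\sum_{l\in C}(w_{il}-w_{jl})$.

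(ii) For $i\in C$, put $y_i:=\sum_{l\notin C}u_{il}$. If $C\in\Pi_\lambda$, then $x_i$ and $y_i$ do not depend on $i\in C$. Hence $w_{ij}=\lambda u_{ij}$ is feasible and $\kappa(C)\le\lambda$.

Conversely, let $w$ be feasible for $\kappa(C)$ with $\|w_{ij}\|\le\lambda$. By (2),

$$
x_i+\lambda y_i+\sum_{j\in C}(\lambda u_{ij}-w_{ij})=\bar a_C,\qquad i\in C.
$$

We take the inner product with $x_i-\bar x_C$ and sum over $i$. With all indices running over $C$, this gives

$$
\sum_i\|x_i-\bar x_C\|^2+\frac{\lambda}{|C|}\sum_{i<j}\langle y_i-y_j,x_i-x_j\rangle+\sum_{i<j}\big(\lambda\|x_i-x_j\|-\langle w_{ij},x_i-x_j\rangle\big)=0.
$$

The second sum is nonnegative by (5), and the third by the Cauchy–Schwarz inequality. Thus $x$ is constant on $C$. $\square$

## B Proof of Theorem 2

Let $C\in\Pi_\lambda$, put $m=|C|$ and fix $h\in C$. List all indices by increasing distance from $a_h$, starting with $h$, and let $0=r_1\le\dots\le r_n$ be these distances.

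For $t>m$, the set $B_t$ of the first $t$ indices contains $h$ and is not a subset of $C$. By Lemma 1, we have $\lambda<\kappa(B_t)\le2r_t/t$. Therefore

$$
r_t>\lambda t/2\qquad\text{for all } t>m. \tag{6}
$$

Set $H:=2m\lambda\sqrt{2L}$ and $J:=\{j\in[n]:|\langle g,a_j-a_h\rangle|\le H\}$. The set $J$ is consecutive in the $g$-order. Lemma 1 gives $\operatorname{diam}_a(C)\le2m\lambda$, so the Gaussian tail bound yields

$$
\mathbb P[C\not\subseteq J]\le2me^{-L}\le\tfrac14.
$$

For $v\ne0$, the bound on the Gaussian density gives $\mathbb P[|\langle g,v\rangle|\le H]\le H/\|v\|$. Using (6), $\ln n\le L/5$ and $L\ge5$, we obtain

$$
\mathbb E|J|\le m+\sum_{t=m+1}^n\frac{2H}{\lambda t}\le m+4m\sqrt{2L}\,\ln n\le2mL^{3/2}.
$$

By Markov's inequality, $|J|>8mL^{3/2}$ has probability at most $1/4$. Since $C\subseteq J$ implies $I_g(C)\subseteq J$, the claim follows. $\square$

## C Proofs of Lemma 3 and Theorem 4

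**Proof of Lemma 3.** By (2) and (5),

$$
\begin{aligned}
\|x_i-x_j\|\,\|a_i-a_j\|&\ge\langle x_i-x_j,a_i-a_j\rangle
=\|x_i-x_j\|^2+\lambda\sum_{l=1}^n\langle x_i-x_j,u_{il}-u_{jl}\rangle\\
&\ge\frac\lambda2\|x_i-x_j\|\sum_{l=1}^n\|u_{il}-u_{jl}\|^2.
\end{aligned}
$$

It remains to divide by $\|x_i-x_j\|$. $\square$

For Theorem 4 we need Bernstein's inequality in Hilbert spaces, which follows from Pinelis (1994, Theorem 3.4).

**Lemma 10 (Vector Bernstein Inequality).** *Let $Z_1,\dots,Z_n$ be independent centered random vectors in $\mathbb R^d$ with $\|Z_l\|\le M$ and $\sum_l\mathbb E\|Z_l\|^2\le V$. Then, for $t>0$,*
$$
\mathbb P\Big[\Big\|\sum_l Z_l\Big\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2V+2Mt/3}\Big).
$$

Let $z_1,\dots,z_n$ be deterministic vectors of norm at most $2$. We apply the lemma to $Z_l=(\mathbf 1_R(l)-p)z_l$ with $M=2$, $V=p\sum_l\|z_l\|^2$ and $t=\sqrt{2VL}+4L/3$. Adding one index to $R$ changes $\sum_{l\in R}z_l$ by at most $2\le2L/3$. Hence, with probability at least $1-2e^{-L}$,

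$$
\Big\|\sum_{l\in R\cup\{h\}}z_l-p\sum_{l=1}^nz_l\Big\|\le\Big(2Lp\sum_{l=1}^n\|z_l\|^2\Big)^{1/2}+2L\qquad\text{for all } h\in[n]. \tag{7}
$$

**Proof of Theorem 4(i).** Let $\Lambda:=\{\tau(i,j)/(1+\delta):\tau(i,j)>0\}$. This is a deterministic set with fewer than $n$ elements. For each $\lambda\in\Lambda$, fix a solution $(x,u)$ of (2). We assume that (7) holds for $z_l=u_{il}-u_{jl}$, for every $\lambda\in\Lambda$ and every pair $i<j$. This fails with probability at most $n^3e^{-L}$.

Let $R':=R\cup\{h\}$ and $S\subseteq R'$ with $|S|\ge s$. Suppose, for a contradiction, that

$$
\tau^*:=\max_{i,j\in S}\tau(i,j)>(1+3\delta)\,p\,\kappa(S).
$$

Put $\lambda:=\tau^*/(1+\delta)\in\Lambda$ and take the corresponding $(x,u)$. Since $\lambda<\tau^*$, the minimizer $x$ is not constant on $S$. Moreover, $\delta\le1/3$ gives

$$
\kappa(S)<\frac{1+\delta}{1+3\delta}\,\frac\lambda p\le(1-\delta)\frac\lambda p. \tag{8}
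$$

Define new data on $R'$ by

$$
b_i:=x_i+\frac\lambda p\sum_{l\in R'}u_{il},\qquad i\in R'.
$$

The restrictions of $x$ and $u$ to $R'$ satisfy the optimality conditions for the data $b$ and the parameter $\lambda/p$. As $x$ is not constant on $S$, Lemma 1(ii) applied to this instance yields

$$
\kappa_b(S)>\lambda/p. \tag{9}
$$

Next, we estimate the perturbation $f_i:=b_i-a_i$. Let $i,j\in S$ with $x_i\ne x_j$ and put $z_l=u_{il}-u_{jl}$. By Lemma 3, Lemma 1(i) and (8),

$$
p\sum_{l=1}^n\|z_l\|^2\le\frac{2p\|a_i-a_j\|}\lambda\le\frac{4p|S|\kappa(S)}\lambda\le4|S|.
$$

Thus (7) and $|S|\ge4L$ imply

$$
\|f_i-f_j\|=\frac\lambda p\Big\|\sum_{l\in R'}z_l-p\sum_{l=1}^nz_l\Big\|\le\frac\lambda p\Big(\sqrt{8L|S|}+2L\Big)\le\frac{4\lambda}p\sqrt{L|S|}.
$$

If $i,j\in S$ have $x_i=x_j$, we compare both with an index of $S$ at which $x$ takes another value. Altogether, $\operatorname{diam}_f(S)\le8(\lambda/p)\sqrt{L|S|}$. By Lemma 1(i) and the choice of $s$,

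$$
\kappa_f(S)\le\frac{8\lambda}p\sqrt{\frac L{|S|}}\le\frac{\delta\lambda}p.
$$

Together with (8), we obtain $\kappa_b(S)\le\kappa(S)+\kappa_f(S)<\lambda/p$. This contradicts (9).

**Proof of Theorem 4(ii).** Fix a cluster $C$ with $m:=|C|$ and $pm\ge2s$. By the Chernoff bound, $|R\cap C|\ge pm/2\ge s$ except with probability $e^{-pm/8}\le e^{-L}$.

Put $\lambda:=\kappa(C)$. If $\lambda=0$, all points of $C$ coincide and the claim on the cohesion is trivial. Otherwise, let $w$ attain $\kappa(C)$. For each $i\in C$, we assume (7) for the vectors $z_l=w_{il}/\lambda$, $l\in C$, and $z_l=0$, $l\notin C$.

Let $h\in C$ and $S:=(R\cap C)\cup\{h\}$. For $i\in S$, define $f_i$ by

$$
a_i=\bar a_C+\frac1p\sum_{l\in S}w_{il}+f_i.
$$

Since $a_i-\bar a_C=\sum_{l\in C}w_{il}$ and $pm\ge128L$, inequality (7) gives

$$
\|f_i\|\le\frac\lambda p\big(\sqrt{2Lpm}+2L\big)\le\frac{2\lambda}p\sqrt{Lpm}.
$$

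The family $a-f$ has cohesion at most $\lambda/p$ on $S$, and $|S|\ge pm/2$. Hence Lemma 1(i) yields

$$
\kappa(S)\le\frac\lambda p+\frac{\operatorname{diam}_f(S)}{|S|}\le\frac\lambda p\Big(1+8\sqrt{\frac L{pm}}\Big)\le(1+\delta)\frac\lambda p.
$$

There are fewer than $2n$ clusters, so (ii) fails with probability at most $2n(2n+1)e^{-L}\le3n^3e^{-L}$. The total failure probability of (i) and (ii) is at most $4n^3e^{-L}=1/(2n^2)$. $\square$

## D Proof of Theorem 5

Put $Q:=8n/\eta$ and $\gamma:=Q^{-(n+1)}$.

**Gap Estimate.** Let $(x,u)$ satisfy (2) with $\|x_i-x_j\|\le\gamma\lambda$. Set $r_t:=\gamma\lambda Q^t$ for $t=0,\dots,n$, so that $r_t\le\lambda/Q$. One of the $n$ intervals $(r_t,r_{t+1}]$ contains none of the $n-1$ distances $\|x_l-x_i\|$, $l\neq i$. Fix such a $t$ and let $C:=\{l:\|x_l-x_i\|\le r_t\}$. Then $i,j\in C$.

For nonzero vectors $y,z$, we have $\big\|y/\|y\|-z/\|z\|\big\|\le2\|y-z\|/\|z\|$. For $l\in C$ and $h\notin C$, this gives

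$$
\|u_{lh}-u_{ih}\|\le\frac{2\|x_l-x_i\|}{\|x_i-x_h\|}\le\frac2Q.
$$

Consequently, the vectors

$$
f_l:=a_l-\lambda\sum_{h\in C}u_{lh}=x_l+\lambda\sum_{h\notin C}u_{lh},\qquad l\in C,
$$

satisfy $\|f_l-f_i\|\le(1+2n)\lambda/Q$. Thus $\operatorname{diam}_f(C)\le6n\lambda/Q\le\eta\lambda$. By (3) and Lemma 1(i),

$$
\tau(i,j)\le\kappa(C)\le\kappa_{a-f}(C)+\kappa_f(C)\le(1+\eta)\lambda.
$$

**Approximating the Minimizer.** Cohesion is invariant under isometries. It is also unchanged when the ambient space is replaced by the affine hull of the data, because the $w_{ij}$ can be projected onto its direction space. After Gram–Schmidt orthogonalization, which costs $O(dn^2)$ operations, we may therefore assume $d\le n$.

Given $\lambda$, substitute $x=a+\lambda y$. Up to the factor $\lambda^2$, the objective (1) becomes

$$
G(y)=\frac12\|y\|^2+\sum_{l<h}\Big\|\frac{a_l-a_h}\lambda+y_l-y_h\Big\|.
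$$

This is a $1$-strongly convex function of $N\le n^2$ variables. By (2), its minimizer $y^*$ lies in the ball of radius $n^2$ around the origin. On this ball, $G$ varies by at most $2n^4$, independently of $a$ and $\lambda$.

We use the following guarantee of the ellipsoid method (Bubeck, 2015, Theorem 2.4). If a convex function varies by at most $B$ on a Euclidean ball in $\mathbb R^N$, then $O(N^2\log(2/\zeta))$ steps produce a point whose value is within $\zeta B$ of the minimum over the ball. Each step needs one function value, one subgradient and $O(N^2)$ further operations.

For $\zeta=\gamma^2/(64n^4)$, strong convexity shows that the resulting point $\tilde y$ has $\|\tilde y-y^*\|\le\gamma/4$. Since $\log(1/\zeta)=O(n\log(8n/\eta))$, we obtain in time $(n\log(2/\eta))^{O(1)}$ a point $\tilde x$ with $\|\tilde x_l-x_l(\lambda)\|\le\gamma\lambda/4$ for all $l$.

**Bisection.** If $\|\tilde x_i-\tilde x_j\|\le\gamma\lambda/2$, the gap estimate gives $\tau(i,j)\le(1+\eta)\lambda$. Otherwise $x_i(\lambda)\ne x_j(\lambda)$, and hence $\tau(i,j)>\lambda$.

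Now set $\eta=\delta/8$ and fix $i,j$. If $a_i=a_j$, we return $0$. Otherwise, (4) provides an interval $[\alpha,\beta]\ni\tau(i,j)$ with $\beta/\alpha=n$. We apply the above test at $\lambda=\sqrt{\alpha\beta}$. According to its outcome, we replace either $\beta$ by $(1+\eta)\lambda$ or $\alpha$ by $\lambda$. The interval still contains $\tau(i,j)$, and after $t$ steps

$$
\ln(\beta/\alpha)\le2^{-t}\ln n+2\eta.
$$

After $O(\log(n/\delta))$ steps, this is at most $\delta/2\le\ln(1+\delta)$, and we return $\sigma(i,j)=\beta$. Repeating this for all pairs proves (ii). $\square$

## E Proof of Proposition 6

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. We define

$$
r_t:=n\Big(\frac{2t}n\Big)^q,\qquad x_t:=r_te_t,\qquad a_t:=x_t+\sum_{l\ne t}\frac{x_t-x_l}{\|x_t-x_l\|}.
$$

By (2), we have $x=x(1)$. For $i=1$ and $j=5q$, the first claim follows from $\|x_1-x_{5q}\|\le2r_{5q}$.

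Let $\varphi(y):=(1+y^{2q})^{-1/2}$, which is decreasing on $[0,\infty)$. Then $\langle e_t,a_t\rangle=r_t+\sum_{l\ne t}\varphi(l/t)$, and $\langle e_t,a_h\rangle=-\varphi(h/t)\le-\varphi(1)$ for $h<t$. Hence

$$
\langle e_t,a_t-a_h\rangle\ge B_t:=r_t+\sum_{l=1}^n\varphi(l/t),\qquad h<t.
$$

Let $C$ be any set containing $1$ and $5q$. Denote its size by $m$ and its largest element by $t$, so that $2\le m\le t$ and $t\ge5q$. By the definition of cohesion,

$$
(m-1)\,\kappa(C)\ge\langle e_t,a_t-\bar a_C\rangle\ge\frac{m-1}mB_t.
$$

Therefore $\kappa(C)\ge B_t/t$. If $t>n/2$, then $B_t\ge r_t\ge2t$. If $t\le n/2$, the monotonicity of $\varphi$ gives

$$
B_t\ge\sum_{l=1}^{2t}\varphi(l/t)\ge t\int_0^2\varphi(y)\,\mathrm dy-1.
$$

We have $\varphi(y)\ge1-y^{2q}/2$ on $[0,1]$ and $\varphi(y)\ge y^{-q}/\sqrt2$ on $[1,2]$. Together with $q\le2^{q-1}$, this yields

$$
\int_0^2\varphi(y)\,\mathrm dy\ge1-\frac1{4q}+\frac{1-2^{1-q}}{\sqrt2\,(q-1)}\ge1-\frac1{4q}+\frac1{\sqrt2\,q}\ge1+\frac{9}{20q}.
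$$

Since $t\ge5q$, we obtain $\kappa(C)\ge1+\frac1{4q}$ in both cases. The second claim follows from (3). $\square$

## F Proof of Theorem 7

**The Good Event.** We assign a rate $p(C)$ to every cluster $C$. If $|C|<4s$, let $p(C)=1$. Otherwise, let $p(C)\le1/2$ be the power of two with $2s\le p(C)|C|<4s$. This rate occurs in Algorithm 1. Consider the following three conditions.

1. Theorem 4 holds for every sample $R_p$.
2. For every cluster $C$, there is a $t$ with $|I_{g_t}(C)|\le8L^{3/2}|C|$. We write $I(C)$ for $I_{g_t}(C)$ with the smallest such $t$.
3. For every cluster $C$, we have $|R_{p(C)}\cap I(C)|\le k$.

There are at most $n$ rates, so the first condition fails with probability at most $1/(2n)$. By Theorem 2, the second fails with probability at most $2n\,2^{-T}\le1/(4n)$.

Given directions that satisfy the second condition, $|R_{p(C)}\cap I(C)|$ is binomial with mean at most $32sL^{3/2}\le k/2$. By the Chernoff bound, it exceeds $k$ with probability at most $e^{-k/6}\le e^{-L}$. So the third condition fails with conditional probability at most $2ne^{-L}\le1/(4n)$.

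Thus all three conditions hold with probability at least $1-1/n$, and we assume them from now on. We also recall that $\hat\tau(i,j)$ is the minimum, over all paths from $i$ to $j$ in the multigraph, of the largest edge weight on the path.

**Lower Bound.** Since $\tau$ satisfies the ultrametric inequality, it suffices to show that every edge $\{h,j\}$ has weight at least $\tau(h,j)$. For $p=1$, this follows from $\tau(h,j)\le\tau_W(h,j)\le\sigma_j$.

For $p<1$, put $\mu:=\max\{\sigma_j,\theta\}$ and $S:=\{l\in W:\tau_W(h,l)\le\mu\}$. Then $h,j\in S\subseteq R_p\cup\{h\}$, and $|S|\ge s$ by the choice of $\theta$. If $\mu>0$, the set $S$ is a cluster of the instance $W$ at level $\mu$. If $\mu=0$, its points coincide by (4). In both cases $\kappa(S)\le\mu$. Theorem 4(i) gives

$$
\tau(h,j)\le(1+3\delta)\,p\,\mu,
$$

which is the weight of the edge.

**Upper Bound.** Fix $i\ne j$ and let $C$ be the smallest cluster containing both, so that $\kappa(C)=\tau(i,j)$. Put $p=p(C)$ and take the direction defining $I(C)$.

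Let $h\in C$, let $W$ be its window for this rate and direction, and put $S:=(R_p\cap C)\cup\{h\}$. The consecutive set $I(C)$ contains $h$ and at most $k$ members of $R_p$. Hence $S\subseteq W$.

If $p=1$, then $S=C$ and $\theta=0$. If $p<1$, Theorem 4(ii) gives $|R_p\cap C|\ge s$ and $p\,\kappa(S)\le(1+\delta)\kappa(C)$. In both cases,

$$
p\,\sigma_l\le(1+\delta)\,p\,\kappa(S)\le(1+\delta)^2\kappa(C)\qquad\text{for all } l\in S,
$$

and the same bound holds for $p\,\theta$. So $h$ is joined to every other member of $R_p\cap C$ by an edge of weight at most

$$
(1+3\delta)(1+\delta)^2\kappa(C)\le e^{5\varepsilon/8}\,\tau(i,j)\le(1+\varepsilon)\,\tau(i,j).
$$

The set $R_p\cap C$ is nonempty. Taking $h=i$ and $h=j$, we obtain a path from $i$ to $j$ consisting of at most two such edges. This shows $\hat\tau(i,j)\le(1+\varepsilon)\tau(i,j)$.

**Running Time.** Projecting and sorting cost $O(Tn(d+\log n))$ operations. For each rate and direction, one scan of the order locates all windows. In total there are $O(n\log^2n)$ windows, each with at most $2k+1$ points, where $k=O(\varepsilon^{-2}\log^{5/2}n)$. By Theorem 5(ii), each window costs $O(dk^2)+k^{O(1)}$ operations. Finally, Kruskal's algorithm is applied to $O(nk\log^2n)$ edges. Adding these terms gives

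$$
O\big(nd\,\varepsilon^{-4}\log^7n\big)+n\,(\varepsilon^{-1}\log n)^{O(1)}.\qquad\square
$$
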